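# Sharp Subspace Angle Bounds for Total Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** An orthogonal projection method replaces $AX\approx B$, where $A$ has $n$ columns, by a compatible system of rank $k\le n$. Let $X$ and $\tilde X$ be the minimum norm solutions of two such systems of the same rank, and let $\theta$ be the angle between their augmented nullspaces. We prove
$$\|(\tilde X-X)(I+\tilde X^T\tilde X)^{-1/2}\|\le \sin\theta\,\sqrt{1+a_1^2+a_2^2},$$
where $a_1,a_2$ are the two largest singular values of $X$. If $k<n$, the bound is attained for every problem and every $\theta<\pi/2-\arctan a_1$. If $k=n$, the same is true with $a_2$ omitted. This strengthens an upper bound of Fierro and Bunch when $k=n$ or $\operatorname{rank}X\le1$, and shows that their bound can fail for every other problem. We also give an attainable lower bound, the exact worst case of $\|\tilde X-X\|$ for given $\|X\|$ and $\theta$ in the above range, and the best constants in the Schatten norms.

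## 1. Introduction

Parameter estimation from noisy measurements often leads to an incompatible system
$$AX\approx B,\qquad A\in\mathbb R^{m\times n},\quad B\in\mathbb R^{m\times d},\quad m\ge n+d. \tag{1.1}$$
Fix $1\le k\le n$. The total least squares (TLS) method truncates the singular value decomposition (SVD) of $[A\ B]$ to a matrix $[\hat A\ \hat B]$ of rank $k$. A general orthogonal projection method M multiplies $[A\ B]$ on the left by an orthogonal projector to obtain a rank-$k$ matrix $[\tilde A\ \tilde B]$. The minimum norm solutions of the resulting systems are denoted $X_{SVD}$ and $X_M$.

Throughout, $\|\cdot\|$ is the 2-norm, $\|\cdot\|_p$ the Schatten $p$-norm, $R(\cdot)$ the range, and $[Y;Z]$ the matrix $Y$ stacked on $Z$. The singular values of $[A\ B]$ and $A$ are $\sigma_i$ and $\sigma_i'$. The angle between two subspaces of equal dimension is their largest canonical angle. Its sine is the norm of the difference of their orthogonal projectors.

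The numerical analysis of TLS goes back to Golub and Van Loan [6]. Let $\theta$ be the angle between the nullspaces of $[\hat A\ \hat B]$ and $[\tilde A\ \tilde B]$. For $k=n$, Chan and Hansen [2] estimated the error of a QR-based solution in terms of this angle. In that case $\sin\theta$ is the classical gap between the graphs of two operators [8, Ch. IV]. For general $k$, Theorem 2 of Fierro and Bunch [4] asserts that the condition
$$\max(\|A-\hat A\|,\|A-\tilde A\|)<\sigma_k' \tag{1.2}$$
implies, in equivalent notation,
$$\sin\theta\le\|X_M-X_{SVD}\|\le\sin\theta\,\sqrt{1+\|X_{SVD}\|^2}\,\sqrt{1+\|X_M\|^2}. \tag{1.3}$$
They developed this approach further in [5]. Our remarks on (1.3) refer to the preprint [4].

Other work measures the perturbation of the data instead of the angle. Wei [13] gave bounds for TLS problems with more than one solution. Gratton, Titley-Peloquin and Ilunga [7] found the condition number of truncated TLS for $d=1$, which gives first order estimates sharper than the bounds of [5], [13]. Componentwise and multiple right-hand side condition numbers appear in [10] and [9], [14]. These condition numbers describe infinitesimal changes of the data. They do not give the best bound at a finite angle.

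Our aim is to find that bound. When $k<n$, both halves of (1.3) need correction. The proof in [4] bounds a product from below by the least singular value of a rectangular factor, on the side where that factor has a kernel. We shall see that the optimal upper bound involves the *second* singular value of the solution.

Section 2 treats compatibility and introduces coordinates. Section 3 contains the main result, Theorem 1, followed by the exact worst case error and the Schatten norm bounds. Section 4 applies these to QR factorizations, and Section 5 gives explicit counterexamples to (1.3).

## 2. Compatibility and Canonical Bases

The solutions of a rank-$k$ system depend only on the nullspace $\mathcal N\subset\mathbb R^{n+d}$ of its augmented matrix, which has dimension $n-k+d$. Call a subspace of this dimension *compatible* if the map to its last $d$ coordinates is onto $\mathbb R^d$. Then $\mathcal K=\{x:[x;0]\in\mathcal N\}$, the nullspace of the coefficient matrix, has dimension $n-k$. The minimum norm solution is the unique $X$ with $R([X;-I])\subseteq\mathcal N$ and $R(X)\perp\mathcal K$. We have the orthogonal sum
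$$\mathcal N=\mathcal S\oplus(\mathcal K\times\{0\}),\qquad \mathcal S=R([X;-I]).$$
Let $P$, $P_0$ and $\Pi$ be the orthogonal projectors onto $\mathcal N$, $\mathcal K\times\{0\}$ and $\mathcal K^\perp$. Put $P^\perp=I-P$, $M=I+X^TX$ and $\mathcal E=\{0\}\times\mathbb R^d$.

Write $X=\sum_{i\le\ell}a_iu_iw_i^T$ for the SVD, where $\ell=\min(k,d)$, $a_1\ge a_2\ge\cdots$, and $u_1,\dots,u_k$ is an orthonormal basis of $\mathcal K^\perp$. Set $a_i=0$ and $w_i=0$ for $i>\ell$. Define
$$\alpha=\arctan a_1,\qquad c_i=(1+a_i^2)^{-1/2},\qquad s_i=a_ic_i,$$
$$g_i=[s_iu_i;-c_iw_i]\quad(i\le\ell),\qquad q_i=[c_iu_i;s_iw_i]\quad(i\le k).$$
These are the vectors of the CS decomposition [11]. The $g_i$ are orthonormal in $\mathcal S$, and the $q_i$ form an orthonormal basis of $\mathcal N^\perp$. If $k<n$, fix also a unit vector $f=[f_0;0]$ with $f_0\in\mathcal K$.

The matrix $T=\sum_{i\le \ell}a_iq_ig_i^T$ has the same nonzero singular values as $X$. Every $e\in\mathcal E$ satisfies $P_0e=0$ and $q_i^Te=-a_ig_i^Te$ for $i\le \ell$, while $q_i^Te=0$ for $i>\ell$. Hence
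$$Pe\in\mathcal S,\qquad P^\perp e=-TPe\qquad(e\in\mathcal E). \tag{2.1}$$
The matrix $L=[I\ X]$ annihilates $\mathcal S$, and
$$\Pi L=\sum_{i\le k}c_i^{-1}u_iq_i^T,\qquad (I-\Pi)L=[I-\Pi\ \ 0]. \tag{2.2}$$
Therefore, for every $z$,
$$\|Lz\|^2=\|P^\perp z\|^2+\|T^Tz\|^2+\|P_0z\|^2. \tag{2.3}$$

Now let $\tilde{\mathcal N}$ be a second subspace of the same dimension, at angle $\theta$ from $\mathcal N$. Its associated objects carry tildes, and we abbreviate
$$S=\sin\theta,\qquad C=\cos\theta,\qquad t=\tan\theta .$$
Suppose $\tilde{\mathcal N}$ is compatible. For each $y\in\mathbb R^d$ the vector $[\tilde Xy;\tilde X^T\tilde Xy]$ is orthogonal to $\tilde{\mathcal N}$, so
$$[\tilde Xy;-y]=\tilde P\,[0;-\tilde My]. \tag{2.4}$$
In particular $\tilde{\mathcal S}=\tilde P\mathcal E$. Define the error and the weighted error by
$$D=\tilde X-X,\qquad F=D\tilde M^{-1/2}.$$
Since $D=L[\tilde X;-I]$ and $[\tilde X;-I]\tilde M^{-1/2}$ has orthonormal columns,
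$$\|F\|=\max\{\|Lz\|:z\in\tilde{\mathcal S},\ \|z\|=1\}. \tag{2.5}$$
Compatibility of $\tilde{\mathcal N}$ is automatic when the angle is not too large.

**Lemma 1** *If $\mathcal N$ is compatible and $\alpha+\theta<\pi/2$, then $\tilde{\mathcal N}$ is compatible and $\sqrt{1+\|\tilde X\|^2}\le\sec(\alpha+\theta)$.*

Proof: By (2.1), a nonzero $e\in\mathcal E$ makes an angle at most $\alpha$ with $\mathcal N$. The triangle inequality for angles gives $\|\tilde Pe\|\ge\cos(\alpha+\theta)\|e\|$. Thus no nonzero vector of $\mathcal E$ is orthogonal to $\tilde{\mathcal N}$, which means that $\tilde{\mathcal N}$ is compatible. For $z=[\tilde Xy;-y]=\tilde Pe$ as in (2.4),
$$\|z\|^2=z^Te\le\|y\|\,\|e\|\le\|y\|\,\|z\|\sec(\alpha+\theta).\qquad\square$$

The range of angles is the largest possible. Rotating $g_1$ toward $q_1$ through $\pi/2-\alpha$ turns it into $[u_1;0]$ and destroys compatibility.

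Our extremal examples will be pairs of subspaces. The next lemma shows that for small angles they occur under the hypothesis of [4].

**Lemma 2** *Let $\mathcal N$ be compatible and $0<(1+2a_1^2)t<1$. Then there are data $[A\ B]$ and an orthogonal projection method satisfying (1.2) for which $[\hat A\ \hat B]$ and $[\tilde A\ \tilde B]$ have nullspaces $\mathcal N$ and $\tilde{\mathcal N}$.*

Proof: Take $[A\ B]=W=P^\perp+\sqrt t\,P$. Since $t<1$, we have $[\hat A\ \hat B]=P^\perp$. Let $Q$ be the orthogonal projector onto $W\tilde{\mathcal N}$. Then $I-Q$ has rank $k$, and $[\tilde A\ \tilde B]=(I-Q)W$ has nullspace $\tilde{\mathcal N}$. As $\|P^\perp z\|\le t\|Pz\|$ on $\tilde{\mathcal N}$,
$$\|QW\|^2=\max_{0\ne z\in\tilde{\mathcal N}}\frac{\|W^2z\|^2}{\|Wz\|^2}\le\frac{t^2+t^2}{t+t^2}=\frac{2t}{1+t}<c_1^2 .$$
Also $\|W-P^\perp\|^2=t<c_1^2$. Finally, $\|Ax\|\ge\|P^\perp[x;0]\|\ge c_1\|x\|$ for $x\in\mathcal K^\perp$, so $\sigma_k'\ge c_1$. $\square$

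## 3. Sharp TLS Perturbation Bounds

By (2.2), the error has one component in $\mathcal K^\perp$ and another in $\mathcal K$. This splitting is familiar from Wedin's analysis of the pseudoinverse [12]. The best constant comes from estimating the two components together.

Let both subspaces be compatible, and take a unit vector $z=\tilde Pe\in\tilde{\mathcal S}$ with $e\in\mathcal E$. Put $v=P^\perp z$, so that $\|v\|\le S$. By (2.1) we can write $e=\lambda(\zeta-T\zeta)$, where $\lambda=\|Pe\|>0$ and $\zeta\in\mathcal S$ is a unit vector. From $z^Te=1$ we get $1/\lambda-z^T\zeta=-v^TT\zeta$. Consequently
$$\lambda^{-2}\|(\tilde P-P)e\|^2=\|z/\lambda-\zeta\|^2=(v^TT\zeta)^2+1-(z^T\zeta)^2. \tag{3.1}$$
For $d=1$ this amounts to the classical chordal distance formula of stereographic projection.

The left side of (3.1) is at most $S^2(1+\|T\zeta\|^2)$. On the right, $1-(z^T\zeta)^2\ge\|v\|^2+\|P_0z\|^2$, because $\mathcal S$, $\mathcal N^\perp$ and $\mathcal K\times\{0\}$ are mutually orthogonal. Thus (2.3) gives
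$$\|Lz\|^2\le S^2+\zeta^TY\zeta+\|T^Tv\|^2,\qquad Y=T^T(S^2I-vv^T)T. \tag{3.2}$$
This is the key to the main result. Define
$$\omega=\begin{cases}\sqrt{1+a_1^2+a_2^2},&k<n,\\[2pt] \sqrt{1+a_1^2},&k=n.\end{cases}$$

**Theorem 1** *Let $\mathcal N$ and $\tilde{\mathcal N}$ be compatible and at angle $\theta$. Let $\phi$ be the angle between $\mathcal K$ and $\tilde{\mathcal K}$, with $\phi=0$ if $k=n$. Then*
$$(1+a_k^2)\sin^2\theta-\sin^2\phi\ \le\ \|(\tilde X-X)(I+\tilde X^T\tilde X)^{-1/2}\|^2\ \le\ \omega^2\sin^2\theta . \tag{3.3}$$
*For every compatible $\mathcal N$ and every $0<\theta<\pi/2-\alpha$, each of the two bounds is attained by some $\tilde{\mathcal N}$ at angle $\theta$.*

Proof: *Upper bound.* If $k=n$, then $P_0=0$, and the bound follows from (2.3) and (2.5). For $k<n$ we use (3.2), where $Y$ is positive semidefinite because $\|v\|\le S$. Let $J$ have two orthonormal columns whose span contains $\zeta$ and $T^Tv$. Then
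$$\zeta^TY\zeta\le\operatorname{tr}(J^TYJ)=S^2\operatorname{tr}(J^TT^TTJ)-\|T^Tv\|^2 .$$
By Ky Fan's maximum principle [3], the last trace is at most the sum of the two largest eigenvalues of $T^TT$, which is $a_1^2+a_2^2$. Hence $\|Lz\|^2\le\omega^2S^2$, and (2.5) applies.

*Lower bound.* Choose a unit vector in $\tilde{\mathcal N}$ at distance $S$ from $\mathcal N$. Split it as $z+[x;0]$ with $z\in\tilde{\mathcal S}$ and $x\in\tilde{\mathcal K}$. By (2.2), (2.5) and the Cauchy–Schwarz inequality,
$$S/c_k\le\|\Pi Lz+\Pi x\|\le\|F\|\,\|z\|+\sin\phi\,\|x\|\le(\|F\|^2+\sin^2\phi)^{1/2}.$$

*Attainment.* The subspaces constructed below are at angle $\theta$ from $\mathcal N$, so they are compatible by Lemma 1.

First replace $g_1$ by $Cg_1+Sq_j$, keeping its orthogonal complement in $\mathcal N$ fixed. Then $\tilde{\mathcal K}=\mathcal K$, and (2.5) gives $\|F\|=S/c_j$. The choice $j=k$ attains the lower bound. The choice $j=1$ attains the upper bound if $k=n$ or $a_2=0$.

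Now let $k<n$ and $a_2>0$. Put $\beta=ta_1<1$ and $\mu=\sqrt{1-\beta^2}$. Replace $g_1$ and $f$ by the orthonormal vectors
$$\tilde g=Cg_1+S(\beta q_1+\mu q_2),\qquad \tilde f=Cf+S(\mu q_1-\beta q_2),$$
again keeping the rest of $\mathcal N$ fixed. The vector $e=g_1-a_1q_1=[0;-w_1/c_1]$ lies in $\mathcal E$ and is orthogonal to the fixed part. Moreover $e^T\tilde g=C\mu^2$ and $e^T\tilde f=-C\mu\beta$. Therefore $\tilde Pe$ is a positive multiple of the unit vector
$$z=\mu\tilde g-\beta\tilde f=C\mu\,g_1-Sa_1f+Sq_2 . \tag{3.4}$$
So $z\in\tilde{\mathcal S}$, and (2.3) gives $\|Lz\|^2=S^2(1+a_2^2+a_1^2)$. $\square$

The weight in (3.3) can be removed on either side, since $\|F\|\le\|D\|\le\|F\|\sqrt{1+\|\tilde X\|^2}$. In particular, for $k=n$ the theorem sharpens both halves of (1.3).

To study the unweighted error, fix $\mathcal N$ and $0<\theta<\pi/2-\alpha$. Let $E(\theta)$ be the maximum of $\|\tilde X-X\|$ over all $\tilde{\mathcal N}$ at angle at most $\theta$ from $\mathcal N$.

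**Corollary 1** *Let $\mathcal N$ be compatible and put $\kappa=\omega\sqrt{1+a_1^2}$.*

*(a) For every compatible $\tilde{\mathcal N}$, $\ \|\tilde X-X\|\le\omega\sin\theta\sqrt{1+\|\tilde X\|^2}$.*

*(b) For $0<\theta<\pi/2-\alpha$,*
$$\kappa t\le E(\theta)\le\frac{\kappa t}{1-a_1t}, \tag{3.5}$$
*with equality on the right if $k=n$ or $a_2=0$.*

*(c) The upper bound in (1.3) holds for all compatible $\tilde{\mathcal N}$ if and only if $k=n$ or $\operatorname{rank}X\le1$. Otherwise it has counterexamples satisfying (1.2) at every sufficiently small positive angle.*

Proof: Part (a) follows from (3.3). Together with Lemma 1 it gives the right side of (3.5).

The unit vector $Cg_1+Sq_1=[\tilde Xy;-y]$ of the first construction has $\|y\|=\cos(\alpha+\theta)$ and $\|Dy\|=S/c_1$. Hence, for every compatible $\mathcal N$,
$$E(\theta)\ge\frac{S}{c_1\cos(\alpha+\theta)}=\frac{(1+a_1^2)t}{1-a_1t}. \tag{3.6}$$
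This proves (b) if $k=n$ or $a_2=0$. Otherwise write (3.4) as $[\tilde Xy;-y]$. Then $\|Dy\|=\omega S$ and
$$\|y\|^2=C^2c_1^2-S^2(s_1^2-s_2^2)\le C^2c_1^2,$$
so $\|D\|\ge\kappa t$.

Sufficiency in (c) follows from (a). If $k<n$ and $a_2>0$, then $\kappa>1+a_1^2$. By Lemma 1 the right side of (1.3) is at most $(1+a_1^2)t/(1-a_1t)$, which is less than $\kappa t$ for small $t$. Lemma 2 supplies the data. $\square$

Thus $\kappa$ is the exact 2-norm condition number of the solution as a function of the nullspace. If only $\|X\|$ is known, the worst case at a finite angle has a closed form. For $at<1$ define
$$\Psi(a,t)=\begin{cases} t\,\sqrt{\dfrac{(1+a^2)(1+2a^2)}{1-(1+2a^2)t^2}},&(1+2a^2)t\le a,\\[3ex] \dfrac{(1+a^2)t}{1-at},&(1+2a^2)t>a.\end{cases} \tag{3.7}$$

**Theorem 2** *Let $\mathcal N$ be compatible and $0<\theta<\pi/2-\alpha$. Then $E(\theta)\le\Psi(\|X\|,\tan\theta)$. Equality holds whenever $k<n$ and $a_1=a_2$. On the second branch of (3.7) it holds for every $X$.*

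Proof: Write $a,c,s$ for $a_1,c_1,s_1$, and set
$$\gamma=c^2-S^2=\cos(\alpha+\theta)\cos(\alpha-\theta)>0,\qquad \eta=c^2-2S^2,$$
$$\Gamma(\chi)=2cC\chi-1-\gamma\chi^2 .$$
The roots of $\Gamma$ are $\sec(\alpha\pm\theta)$. We shall use the identities
$$\gamma+s^2=C^2,\qquad\gamma+S^2s^2=c^2C^2,\qquad cC\cos(\alpha+\theta)-\eta=SCc^2\big[(1+2a^2)t-a\big]. \tag{3.8}$$

*A preliminary inequality.* For any $z'=[x;h]$ put $\rho=\|x\|^2$, $r=\|(I-\Pi)x\|$ and $b=X^Tx$. Then
$$\|Pz'\|^2=r^2+\|M^{-1/2}(b-h)\|^2\ge r^2+c^2\|b-h\|^2,\qquad c^2\|b\|^2\le s^2(\rho-r^2).$$
Completing the square gives
$$\gamma(c^2\|b-h\|^2-S^2\|h\|^2)=\|\gamma h-c^2b\|^2-S^2c^2\|b\|^2.$$
With (3.8), these relations yield
$$\gamma\big(\|Pz'\|^2-S^2\|z'\|^2\big)\ge c^2C^2r^2+\|\gamma h-c^2b\|^2-S^2C^2\rho. \tag{3.9}$$
Equality holds if $a_1=a_2>0$, $\Pi x\in\operatorname{span}(u_1,u_2)$ and $h\in\operatorname{span}(w_1,w_2)$.

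*Upper bound.* Let $\tilde{\mathcal N}$ be at angle at most $\theta$. For a unit vector $y$ take
$$x=\tilde Xy,\qquad h=\tilde X^Tx,\qquad\delta=\|Dy\|,\qquad\chi=\sqrt{1+\rho}.$$
Applying (2.2) to $[x;-y]\in\tilde{\mathcal N}$ gives $c^2(\delta^2-r^2)\le S^2(1+\rho)$. Since $z'\perp\tilde{\mathcal N}$, the left side of (3.9) is nonpositive. Combining the two estimates,
$$c^2\delta^2\le S^2(1+2\rho)-C^{-2}\|\gamma h-c^2b\|^2. \tag{3.10}$$
Next, $y^Th=\rho$ and $2y^Tb=\rho+\|Xy\|^2-\delta^2\le\rho+a^2-\delta^2$. For every $\nu\ge0$ it follows that
$$C^{-2}\|\gamma h-c^2b\|^2\ge2\nu\,y^T(\gamma h-c^2b)-\nu^2C^2\ge\nu(\eta\rho-s^2+c^2\delta^2)-\nu^2C^2 .$$
Insert this in (3.10), put $\tau=1+\nu$, and use $\eta+s^2=2C^2-1$. After division by $\tau$ we obtain
$$c^2\delta^2\le C^2\tau-1+(c^2/\tau-\eta)\chi^2\qquad(\tau\ge1). \tag{3.11}$$

We take $\tau=c\chi_0/C$, with $\chi_0$ chosen as follows.

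- On the first branch, (3.8) gives $\eta\ge cC\cos(\alpha+\theta)>0$. Let $\chi_0=cC/\eta$. Then $\tau=c^2/\eta\ge1$, and the coefficient of $\chi^2$ in (3.11) vanishes.
- On the second branch, let $\chi_0=\sec(\alpha+\theta)$. Then $\tau\ge1$, the coefficient of $\chi^2$ is positive by (3.8), and $\chi\le\chi_0$ by Lemma 1.

In both cases we may replace $\chi$ by $\chi_0$, so
$$c^2\delta^2\le2cC\chi_0-1-\eta\chi_0^2=S^2\chi_0^2+\Gamma(\chi_0). \tag{3.12}$$
On the first branch the right side is $S^2(1+s^2)/\eta$, where $\eta=c^2C^2(1-(1+2a^2)t^2)$. On the second it is $S^2\sec^2(\alpha+\theta)$. Each equals $c^2\Psi(a,t)^2$.

*Attainment.* The second branch is covered by (3.6). On the first branch $a>0$. Assume $k<n$ and $a_1=a_2$, and now let $\chi=cC/\eta$. Then $cC/\gamma\le\chi\le\sec(\alpha+\theta)$. Since $cC/\gamma$ is the midpoint of the roots of $\Gamma$, we have $\Gamma(\chi)\ge0$. Define
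$$r=\frac{\sqrt{\Gamma(\chi)}}{c},\qquad \xi_1=\frac{\chi(\gamma\chi-cC)}{s},\qquad \xi_2=\frac{\chi\sqrt{\gamma\,\Gamma(\chi)}}{s},$$
$$x=\frac{s+\xi_1}{c}\,u_1+\frac{\xi_2}{c}\,u_2+rf_0,\qquad h=(\chi^2-1)w_1+\frac{s\xi_2}{\gamma}\,w_2,$$
and let $z=[x;-w_1]$ and $z'=[x;h]$.

Because $(\gamma\chi-cC)^2+\gamma\Gamma(\chi)=S^2s^2$, we have $\xi_1^2+\xi_2^2=S^2\chi^2$. Hence
$$c^2\|x\|^2=s^2+2s\xi_1+S^2\chi^2+\Gamma(\chi)=c^2(\chi^2-1).$$
This shows that $\|z\|=\chi$ and $z\perp z'$. Also $P^\perp z=\xi_1q_1+\xi_2q_2$, so $\|P^\perp z\|=t\|Pz\|$.

For $z'$, inequality (3.9) is an equality, and $\gamma h-c^2b=C(c\chi-C)w_1$. Its right side is
$$C^2\big[\Gamma(\chi)+(c\chi-C)^2-S^2(\chi^2-1)\big]=0.$$
So $\|Pz'\|=t\|P^\perp z'\|$.

It follows that the pairs $(tPz,\,-Pz')$ and $(P^\perp z,\,tP^\perp z')$ have the same Gram matrix. Let $U$ be the isometry between their spans that maps the first pair to the second, extended by zero. Put $\tilde{\mathcal N}=(I+tU)\mathcal N$. This subspace is at angle $\theta$ from $\mathcal N$ and contains $z$. It is orthogonal to $z'$, because $tU^TP^\perp z'=-Pz'$.

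By Lemma 1, $\tilde{\mathcal N}$ is compatible. Orthogonality to $z'$ gives $x\perp\tilde{\mathcal K}$, so $x=\tilde Xw_1$. Finally,
$$c^2\|Dw_1\|^2=\xi_1^2+\xi_2^2+c^2r^2=S^2\chi^2+\Gamma(\chi),$$
which is equality in (3.12). $\square$

The two branches of (3.7) meet where $\Psi=a$. The first branch therefore covers exactly the angles that guarantee a relative error of at most one.

We next ask in which norms the upper bound of (1.3) is valid in its original form. Let $\Theta$ be the diagonal matrix of canonical angles between $\mathcal N$ and $\tilde{\mathcal N}$. Let $|\cdot|_p$ be the $\ell_p$ norm on $\mathbb R^2$, and put $p_-=\min(p,2)$ and $p_+=\max(p,2)$. The inequalities of Bhatia and Kittaneh [1] state that, for $Z=[Z_1\ Z_2]$ or $Z=[Z_1;Z_2]$ and $1\le p\le\infty$,
$$\big|(\|Z_1\|_p,\|Z_2\|_p)\big|_{p_+}\le\|Z\|_p\le\big|(\|Z_1\|_p,\|Z_2\|_p)\big|_{p_-}. \tag{3.13}$$

**Theorem 3** *Let $\mathcal N$ and $\tilde{\mathcal N}$ be compatible and $1\le p\le\infty$. Put $1/r=|1/2-1/p|$ and $\mu=\sin\arctan\min(\|X\|,\|\tilde X\|)$. Then*
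$$\|\tilde X-X\|_p\le(1+\mu^r)^{1/r}\,\|\sin\Theta\|_p\,\sqrt{1+\|X\|^2}\,\sqrt{1+\|\tilde X\|^2}, \tag{3.14}$$
*where the first factor is $1$ for $p=2$. If $k<n$ and $a_1=a_2>0$, the ratio of the two sides tends to $1$ along a suitable family $\tilde{\mathcal N}\to\mathcal N$.*

Proof: By symmetry assume $\|\tilde X\|\le\|X\|$, so that $\mu=\|\tilde X\tilde M^{-1/2}\|$. Put
$$K_1=P^\perp[\tilde X;-I]\tilde M^{-1/2},\qquad K_2=P^\perp[I-\tilde\Pi;\,0].$$
Then $K_1K_1^T+K_2K_2^T=P^\perp\tilde PP^\perp$, so $\|[K_1\ K_2]\|_p=\|\sin\Theta\|_p$. From (2.2),
$$\|\Pi F\|_p\le\|K_1\|_p/c_1,\qquad\|\Pi(I-\tilde\Pi)\|_p\le\|K_2\|_p/c_1 .$$
The projectors $\Pi$ and $\tilde\Pi$ have equal rank. By the CS decomposition, $\Pi(I-\tilde\Pi)$ and $(I-\Pi)\tilde\Pi$ therefore have the same singular values. Since $(I-\Pi)F=(I-\Pi)\tilde\Pi\tilde X\tilde M^{-1/2}$, we get $\|(I-\Pi)F\|_p\le\mu\|K_2\|_p/c_1$.

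Now apply the right side of (3.13), Hölder's inequality with $1/p_-=1/r+1/p_+$, and the left side of (3.13):
$$c_1\|F\|_p\le\big|(\|K_1\|_p,\ \mu\|K_2\|_p)\big|_{p_-}\le|(1,\mu)|_r\,\|\sin\Theta\|_p .$$
As $D=F\tilde M^{1/2}$, this proves (3.14).

For sharpness, let $\tilde{\mathcal N}=(I+\epsilon H)\mathcal N$ with $H=P^\perp HP$ and $\epsilon\downarrow0$. Then $\tilde P=P+\epsilon(H+H^T)+O(\epsilon^2)$ and $\|\sin\Theta\|_p=\epsilon\|H\|_p+O(\epsilon^2)$, while $\mu\to s_1$. Since $LP$ vanishes on $\mathcal E$, (2.4) gives
$$D=\epsilon D_1+O(\epsilon^2),\qquad D_1=L(H+H^T)[0;-M].$$
Note that $[0;-M]w_i=(g_i-a_1q_i)/c_1$ for $i=1,2$. Let $\xi\in\mathbb R^2$ be nonzero.

- For $p\ge2$ take $H=\xi_1q_2g_1^T+\xi_2q_1f^T$. Then $c_1^2D_1=(\xi_1u_2-s_1\xi_2f_0)w_1^T$.
- For $p<2$ take $H=q_1(\xi_1g_2+\xi_2f)^T$. Then $c_1^2D_1=\xi_1u_1w_2^T-s_1\xi_2f_0w_1^T$.

In both cases $\|H\|_p=|\xi|_{p_+}$ and $c_1^2\|D_1\|_p=|(\xi_1,s_1\xi_2)|_{p_-}$. Choose $\xi$ to give equality in Hölder's inequality. $\square$

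Letting $a_1=a_2\to\infty$ shows that the best absolute constant in (3.14) is $2^{|1/2-1/p|}$. Among the Schatten norms, the original form of the upper bound is thus valid for all problems only in the Frobenius norm.

## 4. Application to QR Factorization

Suppose a column permutation of $[A\ B]$ has the QR factorization
$$Q\begin{bmatrix}R_{11}&R_{12}\\0&R_{22}\end{bmatrix},$$
with $R_{11}$ nonsingular of order $k$. Setting $R_{22}$ to zero and undoing the permutation defines an orthogonal projection method [4]. Denote its solution by $X_{QR}$.

We use the standard estimates $\sigma_k\ge1/\|R_{11}^{-1}\|$ and $\sigma_{k+1}\le\|R_{22}\|$ (see [2]). Let $V_1$ hold the first $k$ right singular vectors of $[A\ B]$. A unit vector $z$ in the QR nullspace satisfies $\sigma_k\|V_1^Tz\|\le\|[A\ B]z\|\le\|R_{22}\|$. This gives the familiar bound
$$\sin\theta\le\varepsilon:=\|R_{22}\|\,\|R_{11}^{-1}\|. \tag{4.1}$$
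Either subspace may play the role of $\mathcal N$ in Section 3. We therefore obtain an error bound that does not need the SVD of the data.

**Corollary 2** *Suppose $X_{QR}$ exists and has largest singular values $b_1\ge b_2$, with $b_2=0$ if its rank is at most one. If $\varepsilon\sqrt{1+b_1^2}<1$, then $X_{SVD}$ exists, and with $t_0=\varepsilon/\sqrt{1-\varepsilon^2}$,*
$$\|X_{SVD}-X_{QR}\|\le\min\left\{\Psi(b_1,t_0),\ \frac{t_0\sqrt{(1+b_1^2)(1+b_1^2+b_2^2)}}{1-b_1t_0}\right\}.$$

Proof: Since $\varepsilon<1$, we have $\sigma_{k+1}<\sigma_k$, so the truncated SVD is unique. The hypothesis says that $\arctan b_1+\arcsin\varepsilon<\pi/2$. Take $\mathcal N$ to be the QR nullspace, and apply (4.1), Lemma 1, (3.5) and Theorem 2. $\square$

The final QR estimate of Fierro and Bunch [4, (4.17)] is $2\varepsilon\sqrt{1+\|X_{QR}\|^2}\sqrt{1+\|X_{SVD}\|^2}$. Although it was derived from (1.3), it is correct. Corollary 1(a) and (4.1) prove it with $\sqrt2$ in place of $2$.

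## 5. Numerical Examples

Both examples have $n=3$, $k=2$ and $\tan\theta=0.1$. They satisfy $(1+2a_1^2)t<1$, so by Lemma 2 they arise from data for which (1.2) holds.

### 5.1 The Lower Bound

Let $d=1$, and let $\mathcal N$ and $\tilde{\mathcal N}$ be the nullspaces of
$$\left[\begin{array}{ccc|c}1&0&0&1\\0&1&0&0\end{array}\right]\quad\text{and}\quad\left[\begin{array}{ccc|c}1&0&0&1\\0&1&0.1&0\end{array}\right].$$
Both minimum norm solutions equal $(1,0,0)^T$, so the lower bound in (1.3) fails. Here $a_k=0$ and $\phi=\theta$, and the lower bound in (3.3) is an equality.

### 5.2 The Upper Bound

Let $d=2$, and take the nullspaces of
$$\left[\begin{array}{ccc|cc}3&0&0&4&0\\0&3&0&0&4\end{array}\right]\quad\text{and}\quad\left[\begin{array}{ccc|cc}3&0&0.5&4&0\\-0.4&3&0&0.3&4\end{array}\right].$$
The rows of the second matrix are $5(q_1+0.1f)^T$ and $5(q_2-0.1g_1)^T$, which confirms that $\tan\theta=0.1$. The exact solutions are
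$$X=\frac43\begin{bmatrix}1&0\\0&1\\0&0\end{bmatrix},\qquad\tilde X=\frac1{83.29}\begin{bmatrix}107.97&-0.4\\22.725&111\\18.5&2.4\end{bmatrix}.$$

| True error | Right side of (1.3) | Corollary 1(a) | Theorem 2 |
|---|---|---|---|
| 0.354 | 0.295 | 0.377 | 0.364 |

Table 5.1: The 2-norm error and its estimates, rounded to three decimals.

The error exceeds the right side of (1.3) by about 20 percent. It is within 3 percent of the exact worst case.

## 6. Conclusions

We have found the best subspace angle bound for the weighted error of a minimum norm TLS solution. It is attained for every compatible problem, at every angle that guarantees compatibility. When $k<n$, the resulting condition number is $\sqrt{(1+a_1^2)(1+a_1^2+a_2^2)}$. The upper bound of Fierro and Bunch is valid for a given problem precisely when $k=n$ or the solution has rank at most one. Its Frobenius norm analogue is always valid.

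For the unweighted error, (3.7) is the exact worst case over all problems with a given $\|X\|$. For an individual problem with $k<n$ and $0<a_2<a_1$, on the first branch of (3.7), we have not found the exact maximum. There (3.5) determines it within the factor $(1-a_1\tan\theta)^{-1}$. All sharpness statements concern nullspaces at a prescribed angle, and none is claimed for data perturbations of a prescribed norm.
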